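\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,times,algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{definition}{\sc Definition}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newcommand{\PE}{\mathrm{PE}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rem}{\vskip .2cm\noindent$\bullet$~~}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\LARGE\bf One-step estimator paths are optimal among\\[.2cm] few-pass regression algorithms}

\vskip 1cm

\noindent Concave regularization is often approximated by a path of weighted-$\ell_1$ fits, because exact solvers are slow. This article asks whether any other inexpensive method could predict better. We allow an algorithm unlimited computation and count only its passes over the $n\times p$ Gaussian design, a pass being one matrix-vector product. Our main tool converts any algorithm that makes $o(n)$ passes into an estimator for the normal means problem. When $p/n\to\infty$, this gives an explicit lower bound on prediction error for every coefficient vector, sparse or dense, with bounded signal-to-noise ratio. We prove that the gamma lasso, stopped by a closed-form rule, attains the bound with the sharp constant. The lasso can miss it by an arbitrarily large factor. When $p/n$ stays bounded, the same tool shows that Bayesian approximate message passing cannot be beaten in $o(n)$ passes, a conclusion previously available for a fixed number of Lipschitz iterations. The lower bounds rest on no complexity conjecture. Their range is the widest possible, since $n$ passes reveal the whole design.

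\section{Introduction}

Concave penalties remove much of the bias of the lasso, at the price of a nonconvex objective. One-step estimation (Zou and Li, 2008; Fan, Xue and Zou, 2014) replaces that objective with a weighted-$\ell_1$ problem. Taddy (2017) proposed taking the weights from the preceding point on a regularization path. The resulting path of one-step estimators, implemented as the \emph{gamma lasso}, costs about as much as a lasso path. In his simulations it predicts about as well as far more expensive solvers, including when the true coefficients are dense.

The accompanying theory bounds the distance between a weighted-$\ell_1$ fit and an $\ell_0$-penalized fit, provided that the weights are good. It does not say whether the path produces good weights. Analyses of other path algorithms for concave penalties (Wang, Liu and Zhang, 2014; Feng and Zhang, 2019) give optimal rates under sparsity and restricted eigenvalue conditions. These conditions require a sample that is large compared with the complexity of the signal. In many applications, and in much of Taddy's experiment, it is not, and every method leaves a fixed share of the signal unexplained. The practical question is how small that share can be made by an affordable method, and whether the gamma lasso makes it that small.

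This article answers the question for independent Gaussian covariates. Cost is measured by the number of products with the design matrix. We obtain
\begin{itemize}
\item a finite-sample \emph{reduction} from any algorithm that makes few passes to the normal means problem (Theorem \ref{thm:reduce});
\item the resulting \emph{limit on prediction error}, both when $p$ is proportional to $n$ (Theorem \ref{thm:amp}) and, for each individual coefficient vector, when $p/n\to\infty$ (Theorem \ref{thm:main}a); and
\item a proof that for $p/n\to\infty$ the gamma lasso \emph{attains} this limit, without cross-validation or knowledge of the coefficients (Theorem \ref{thm:main}b).
\end{itemize}
In particular, for wide designs, the gamma lasso given one percent more observations predicts asymptotically at least as well as any competitor that makes $o(n)$ passes and treats the covariates symmetrically. This holds even if the competitor is told the noise level and the list of coefficient magnitudes.

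Section \ref{sec:setup} defines the algorithms and states the main result. Section \ref{sec:lower} reviews earlier lower bounds and proves ours. Section \ref{sec:upper} analyzes the gamma lasso and its stopping rule. Section \ref{sec:example} works through two examples, which separate the limit from the performance of the lasso and from that of exhaustive search.

\section{Few-pass regression}
\label{sec:setup}

Let $X$ be an $n\times p$ matrix of independent $\N(0,1)$ entries with columns $\chi_j$, and let
\[
y=X\beta+\sigma\varepsilon,\qquad \sigma>0,
\]
where $\varepsilon\sim\N(0,I)$ is independent of $X$. Write $\|\cdot\|$ for the Euclidean norm. The out-of-sample and in-sample errors of a vector $b$ are
\[
\PE(b)=\sigma^2+\|b-\beta\|^2,\qquad \MSE(b)=\|y-Xb\|^2/n .
\]

\begin{definition}
An $N$-pass algorithm receives $y$, makes at most $N$ queries, and returns an estimate $\hat\beta$. A right query names $v\in\R^p$ and receives $Xv$. A left query names $u\in\R^n$ and receives $X'u$. The queries and the estimate are arbitrary measurable functions of $y$, the earlier answers and an independent random seed. The algorithm is symmetric if permuting the columns of $X$ and changing their signs has, in distribution, the same effect on $\hat\beta$.
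\end{definition}

Proximal gradient, iterative thresholding and approximate message passing (AMP) use two passes per iteration. Now consider a method that admits variables according to their gradients, such as LARS, orthogonal matching pursuit, or an active-set solver for a convex or concave penalty. If it admits $k$ variables in total, then it can be run in $2k+1$ passes however long it iterates. This is because $X'y$ and the vectors $\chi_j$ and $X'\chi_j$ for the admitted $j$ determine every gradient.

\subsection{The gamma lasso with a stopping rule}

For $p>n$ put
\[
L=\log(p/n),\qquad \nu=2L/n .
\]
Algorithm \ref{alg} is the gamma lasso of Taddy (2017), with the stopping rule (\ref{stop}) added. When $\gamma=\infty$, the weight is one for a zero coefficient and zero otherwise.

\begin{algorithm}[ht]
\caption{\label{alg} Stopped gamma lasso}
\vskip .2cm
Choose $0<\delta<1$, $0<\gamma\le\infty$ and $c>1$. Start from $\lambda_1=\|X'y\|_\infty/n$ and $\hat\beta^1=0$.

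For $t=1,2,\ldots$, set $\lambda_{t+1}=\delta\lambda_t$ and
\begin{align}
&\text{return $\hat\beta^t$ if }\ \lambda_{t+1}^2<c\,\nu\,\MSE(\hat\beta^t);\ \text{ otherwise put}\label{stop}\\
&\omega_j=(1+\gamma|\hat\beta^t_j|)^{-1},\quad j=1,\ldots,p,\notag\\
&\hat\beta^{t+1}=\argmin_b\ \tfrac12\MSE(b)+\lambda_{t+1}\sum_j\omega_j|b_j| .\label{step}
\end{align}
\end{algorithm}

We say that (\ref{step}) is solved to \emph{tolerance} $\xi\ge0$ if the output is an exact minimizer for some weights in $[\omega_j,\omega_j+\xi]$. The usual \emph{working-set solver} does this. It solves (\ref{step}) on the columns fetched so far and computes the gradient $X'(y-Xb)/n$ in one pass. It then fetches a column whose gradient exceeds $\lambda_{t+1}(\omega_j+\xi)$ in absolute value, and repeats until there is none.

\subsection{The stepwise limit}

\begin{definition}\label{def:limit}
Let $R(x)=\sigma^2+\sum_j\beta_j^2\,1\{|\beta_j|\le x\}$. For $q>0$ set
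\[
x_q=\max\{x\ge0:\ x^2\le q\nu R(x)\},\qquad R_q=R(x_q).
\]
\end{definition}

Because $R$ is bounded and nondecreasing, the maximum exists and satisfies $x_q^2=q\nu R_q$. To compute $R_q$, go through the true coefficients from largest to smallest. Remove each one from the unexplained variance as long as it makes up more than a fraction $q\nu$ of that variance. At the first failure, what remains is $R_q$.

Our main result concerns the \emph{wide regime}, in which $\beta$ and $\sigma$ may change with $n$ and
\begin{equation}\label{wide}
n\to\infty,\qquad p/n\to\infty,\qquad (\log p)^2/n\to0,\qquad \sigma^2+\|\beta\|^2\le\kappa^2\sigma^2
\end{equation}
for some fixed $\kappa\ge2$. No sparsity or minimum signal size is assumed.

\begin{theorem}\label{thm:main}
Assume (\ref{wide}).

(a) Fix $0<q<1$ and $\epsilon>0$. There is $C=C(q,\epsilon,\kappa)$ such that every symmetric $N$-pass algorithm with $1\le N\le n$ satisfies
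\[
\Prob\{\PE(\hat\beta)<(1-\epsilon)R_q\}\ \le\ C\,\frac Nn\log\frac{en}N+o(1).
\]
For an algorithm that is not symmetric, the same holds when $\beta$ is given a uniformly random permutation and random signs.

(b) Fix $\delta\in(0,1)$, $c>1$ and $q>c/\delta^4$. Run Algorithm \ref{alg} with $\gamma\sigma\sqrt\nu\to\infty$ and tolerance $\xi\to0$. With probability tending to one, its output satisfies
\[
\PE(\hat\beta)\le(1+o(1))R_q\qquad\text{and}\qquad \MSE(\hat\beta)=(1+o(1))\PE(\hat\beta).
\]
If also $\xi^2L\to\infty$, then with probability tending to one the working-set solver makes $o(n)$ passes in total.
\end{theorem}

The values of $q$ in both parts can be taken arbitrarily close to one. Also, $R_q$ depends on $q$ and $n$ only through $q\nu$, and multiplying $n$ by a constant divides $\nu$ asymptotically by that constant. This gives the comparison stated in the introduction.

\section{Lower bounds for few-pass algorithms}
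\label{sec:lower}

The closest earlier results are those of Celentano, Montanari and Wu (2020) and Montanari and Wu (2024). For $p$ proportional to $n$, they show that Bayesian AMP is optimal among first-order methods with Lipschitz updates and a number of iterations that stays fixed as $n$ grows. Celentano and Montanari (2022) give lower bounds for convex penalties. Arbitrary adaptive matrix-vector queries were studied by Simchowitz, El Alaoui and Recht (2018) for principal components, and by Braverman et al.\ (2020) for solving least-squares systems accurately. For sparse regression with $k\ll p$ equal coefficients, a barrier near the lasso sample size $2k\log p$ of Wainwright (2009) is supported by landscape arguments (Gamarnik and Zadik, 2022) and by low-degree bounds for detection (Bandeira et al., 2022).

We use the Gaussian conditioning of Bolthausen (2014) and Bayati and Montanari (2011). As in Montanari and Wu (2024), we orthogonalize the queries and regard the answers as noisy observations of $\beta$. The difficulty is that errors of approximation must not compound over a number of queries proportional to $n$. We therefore do not track the iterates. Instead, a martingale caps the total precision of those observations, and everything else that the algorithm learns is charged to a short discrete label.

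\subsection{Comparison between few-pass regression and normal means}

\begin{theorem}\label{thm:reduce}
Let $0<\eta\le1/2$, $1\le N\le\eta n$, $\kappa\ge2$ and $\tau\ge\sigma$. For every $N$-pass algorithm there is a randomized estimator $\tilde\beta(z)$, $z\in\R^p$, with the following property. Take any $\beta$ with $\sigma^2+\|\beta\|^2\le\kappa^2\sigma^2$, and let
\[
z\sim\N\Big(\beta,\frac{\tau^2}{(1+\eta)n}I\Big),\qquad Q_\beta=\Prob\{\PE(\tilde\beta(z))\le(1+\eta)\tau^2\}.
\]
Then, for an absolute constant $C$,
\begin{equation}\label{reduce}
\Prob\{\PE(\hat\beta)<\tau^2\}\ \le\ \frac{10}{\eta^2n}+\frac{C\,N\log(\kappa n/N)}{\log(1/Q_\beta)} .
\end{equation}
\end{theorem}

\begin{proof}
Rescale so that $\sigma=1$, and put $\Gamma=(1+\eta)n/\tau^2\le2n$. The bound is trivial unless $n>40$.

\vskip .2cm\noindent\emph{Step 1: the law of the answers.}
Append $\hat\beta$ as a last right query. Orthonormalize the right queries, and separately the left queries. A query in the span of earlier ones can be answered from memory. After padding with dummy left queries, we may assume that there are exactly $N'=N+1$ queries. Let $V$ and $U$ be the spans of the right and left queries made so far. Write $P_V$ for the projection onto $V$ and $P_V^\perp=I-P_V$, and similarly for $U$. The new part of an answer is $P_U^\perp Xv$ or $P_V^\perp X'u$, since the rest is already known. From now on ``answer'' means this new part, and $y$ counts as the first answer.

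Fix $\beta$ and define the running quantities
\[
\beta_\perp=P_V^\perp\beta,\qquad s^2=1+\|\beta_\perp\|^2\in[1,\kappa^2],\qquad r=P_U^\perp(y-XP_V\beta).
\]
Let $\bar X=[X~\varepsilon]$ and $\theta=(\beta',1)'$, so that $y=\bar X\theta$ is itself a right query to the standard Gaussian matrix $\bar X$. Each query reveals one row or column of the unobserved block of $\bar X$, in an orthonormal basis determined by $\beta$ and the past. By rotation invariance and induction, that block remains standard Gaussian given the past. Hence, with $\theta_\perp=(\beta_\perp',1)'$ and $G$ a fresh standard Gaussian matrix, the conditional law of $P_U^\perp\bar XP_V^\perp$ is that of
\[
r\theta_\perp'/s^2+P_U^\perp G\,(P_V^\perp-\theta_\perp\theta_\perp'/s^2),
\]
where $V$ is here viewed as a subspace of $\R^{p+1}$. The next answer therefore has conditional law
\begin{align}
\text{right query $v$:}&\quad \N(fr,\ wP_U^\perp), && a=v'\beta,\ \ f=a/s^2,\ \ w=1-a^2/s^2;\label{right}\\
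\text{left query $u$:}&\quad \N(\alpha\beta_\perp,\ P_V^\perp-\beta_\perp\beta_\perp'/s^2), && \alpha=u'r/s^2.\label{left}
\end{align}
A right query with answer $x$ changes $(r,s^2)$ to $(r_+,s_+^2)=(r-ax,\ ws^2)$, so $w\ge\kappa^{-2}$. A left query changes $r$ to $r-uu'r$ and leaves $s$ unchanged. Over all right queries, $\sum a^2\le\kappa^2$.

\vskip .2cm\noindent\emph{Step 2: the total precision is at most $\Gamma$.}
Let $M=\|r\|^2/s^4+\sum\alpha^2$, with the sum over the left queries made so far. Halt the run at the first of these events:
\begin{itemize}
\item[(H1)] $s<\tau$ at the outset, or a proposed right query would make $s<\tau$ (it is not answered);
\item[(H2)] $M>\Gamma$;
\item[(H3)] all queries have been answered.
\end{itemize}
A complete run ends with $\hat\beta\in V$ and so with $s^2\le\PE(\hat\beta)$. Thus $\PE(\hat\beta)<\tau^2$ forces (H1) or (H2).

A left query does not change $M$. For a right query,
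\[
r_+/s_+^2-r/s^2=-(a/s_+^2)(x-fr)\sim\N(0,\Delta P_U^\perp),\qquad \Delta=s_+^{-2}-s^{-2}.
\]
The first answer $y$ is a step of the same form, starting from the zero vector with $\Delta=s^{-2}$. Up to the halt, the $\Delta$'s sum to at most $\tau^{-2}$. Each such step changes $M$ by an amount with conditional mean at most $n\Delta$ and conditional variance at most $4\Delta\Gamma+2n\Delta^2\le10n\Delta/\tau^2$. So the martingale part of $M$ has variance at most $10n/\tau^4$ at the halt, and (H2) requires it to exceed $\eta n/\tau^2$. Chebyshev's inequality gives
\begin{equation}\label{overflow}
\Prob(\mathrm{H2})\le10/(\eta^2n).
\end{equation}

\vskip .2cm\noindent\emph{Step 3: the label.}
Let $h=\kappa^{-3}n^{-1/2}$. We record the following multiples of $h$ along the run, without showing them to the algorithm. At the outset, round $\log s^2$ up to $\log\hat s^2$. When a right query is proposed, round $f$ and $\log w$ toward zero to get $\hat f$ and $\log\hat w$. Also round $a$ to a neighboring multiple $\hat a$, using fresh randomness such that $\hat a$ has conditional mean $a$. When a left query is proposed, round $\alpha/\sqrt n$ toward zero to get $\hat\alpha/\sqrt n$.

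Give each query four slots for these numbers, and fill unused slots with zeros. The \emph{label} consists of the resulting vector in $(h\mathbb Z)^{4N'+1}$ and the number $J$ of answers given before the halt. We have $\sum\hat\alpha^2\le\Gamma$, because $M\le\Gamma$ whenever a query is proposed. Together with $|f|\le|a|$ and $\sum|\log w|\le2\log\kappa$, this shows that the vector has norm at most $3\kappa$. Let $\Omega$ be the set of all labels that satisfy these two constraints and have $0\le J\le N'+1$. This set does not depend on $\beta$. Counting lattice points by volume gives
\begin{equation}\label{labels}
\log|\Omega|\le\log(N'+2)+(4N'+1)\log\big(C\kappa^4\sqrt{n/N}\big)\le CN\log(\kappa n/N).
\end{equation}

\vskip .2cm\noindent\emph{Step 4: the estimator.}
Given $z\sim\N(\beta,I/\Gamma)$, draw a label uniformly from $\Omega$, and collect its $\hat\alpha$ values in a vector of length $N'$. Put $z_i=\hat\alpha_iz+\zeta_i$, where for each coordinate $j$ the vector $(\zeta_{ij})_i$ is independently $\N(0,I-\hat\alpha\hat\alpha'/\Gamma)$. Given the label, the $z_i$ are independent $\N(\hat\alpha_i\beta,I)$.

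Now run the algorithm on $J$ artificial answers. Draw $y\sim\N(0,\hat s^2I)$. If query $i$ is a left query, answer $P_V^\perp z_i$. If it is a right query, draw the answer from
\[
\N(\hat f_i\hat r,\ \hat w_iP_U^\perp),\qquad \hat r=P_U^\perp\Big(y-\sum_l\hat a_lx_l\Big),
\]
where $x_l$ runs over the earlier answers to right queries. Return $\tilde\beta=\sum_i\hat a_iv_i$, summed over the right queries with $i\le J$. These queries are determined by the $J$ answers. The procedure depends on $\beta$ only through $z$.

The same formula for $\tilde\beta$ can be applied to the true run and its label. On (H1) it gives $\PE(\tilde\beta)<\tau^2+N'h^2\le(1+\eta)\tau^2$.

\vskip .2cm\noindent\emph{Step 5: the two runs are close.}
Let $K$ be the Kullback--Leibler divergence of the law of (seed, label, answers) in the true run from its law in the artificial run. In the true run, the label entries used for an answer, and the decision to halt, are fixed before that answer is drawn. Their conditional probabilities are at most one. By the chain rule, $K$ is at most $\log|\Omega|$ plus the expected sum of the divergences between true and artificial answers.

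Raising the log variance of a normal law by at most $h$ costs at most $h^2/4$ per dimension. So the first answer costs at most $1$. For a left query, (\ref{left}) differs from $\N(\hat\alpha\beta_\perp,P_V^\perp)$ only along $\beta_\perp$, where its variance is $s^{-2}$. The cost is
\[
\tfrac12(s^{-2}-1+\log s^2)+\tfrac12(\alpha-\hat\alpha)^2\|\beta_\perp\|^2\le\log\kappa+1 .
\]
For a right query we have $\hat w\ge w\ge\kappa^{-2}$, $|\hat f|\le|a|$ and $\|r\|^2\le\kappa^4\Gamma$. The cost is at most
\[
\frac{nh^2}4+\frac{\kappa^2}2\|fr-\hat f\hat r\|^2\le1+\kappa^2h^2\|r\|^2+\kappa^2a^2\|r-\hat r\|^2\le3+\kappa^2a^2\|r-\hat r\|^2 .
\]
The last terms sum to at most $\kappa^4\max\|r-\hat r\|^2$, with the maximum taken over the run. Now $r-\hat r$ is a projection of $\sum_l(\hat a_l-a_l)x_l$. This sum is a martingale, since given the past $\hat a_l-a_l$ is centered, independent of $x_l$, and has variance at most $h^2/4$. By (\ref{right}), the conditional mean of $\|x_l\|^2$ is at most $a_l^2\Gamma+n$. Doob's inequality yields
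\[
\kappa^4\,\E\max\|r-\hat r\|^2\le\kappa^4h^2(2n\kappa^2+nN')\le3N' .
\]
With (\ref{labels}), these bounds give $K\le CN\log(\kappa n/N)$.

The event $\{\PE(\tilde\beta)\le(1+\eta)\tau^2\}$ has probability at least $\Prob(\mathrm{H1})$ in the true run and probability $Q_\beta$ in the artificial run. The data processing inequality gives $\Prob(\mathrm{H1})\log(1/Q_\beta)\le K+\log2$. Adding (\ref{overflow}) proves (\ref{reduce}).
\end{proof}

\noindent{\bf Remarks}

\rem We apply the theorem in the following form. Fix $\eta$, $\kappa$ and $c_1>0$. Let $\beta$ be random and satisfy the norm bound with probability tending to one. Suppose that $\E Q_\beta\le e^{-c_1n}$ for every estimator based on $z$. Then $Q_\beta\le e^{-c_1n/2}$ except with probability $e^{-c_1n/2}$, and hence
\begin{equation}\label{use}
\Prob\{\PE(\hat\beta)<\tau^2\}\le C\,\frac Nn\log\frac{en}N+o(1),\qquad 1\le N\le n .
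\end{equation}
Here $C$ depends on $\eta,\kappa,c_1$, and is taken large enough to make the bound trivial for $N>\eta n$.

\rem Theorem \ref{thm:reduce} involves no prior and no condition on $p$. It also covers rows drawn from $\N(0,\Sigma)$, with $\Sigma^{1/2}\beta$ in place of $\beta$. Indeed, a pass over $Z\Sigma^{1/2}$ can be carried out with one pass over $Z$.

\subsection{Proportional designs}

\begin{theorem}\label{thm:amp}
Let $p/n\to\rho\in(0,\infty)$ with $\sigma$ fixed. Let $\beta_j=B_j/\sqrt n$, where the $B_j$ are independent copies of a variable $B$ with $\E B^2<\infty$. Write $\mathrm{mmse}(\tau^2)=\E\,\mathrm{var}(B\mid B+\tau Z)$ for an independent standard normal $Z$. If $\tau^2<\sigma^2+\rho\,\mathrm{mmse}(\tau^2)$, then (\ref{use}) holds for every $N$-pass algorithm, with $C$ independent of $n$ and $N$.
\end{theorem}

\begin{proof}
We may assume $\tau\ge\sigma$. By continuity, choose $\eta\le1/2$ and $x$ with
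\[
\{(1+\eta)\tau^2-\sigma^2\}/\rho<x<\mathrm{mmse}\big(\tau^2/(1+\eta)\big).
\]
For $t>0$ let $\psi(t)=\E\inf_b\E[\,(1-e^{-t(b-B_1)^2})/t\mid z_1]$. The inner expectation is continuous in $b$ on the compact set $[-\infty,\infty]$, and it increases to $\E[(b-B_1)^2\mid z_1]$ as $t\downarrow0$. Its minimum therefore increases to the posterior variance. By monotone convergence we can fix $t$ with $\psi(t)>x$.

The $B_j$ are independent given $z$. So for any estimator $\tilde B=\sqrt n\tilde\beta$ and all large $n$,
\[
\E Q_\beta\le\Prob\Big\{\sum_j(\tilde B_j-B_j)^2\le px\Big\}\le e^{tpx}(1-t\psi(t))^p\le e^{-tp(\psi(t)-x)} .
\]
The law of large numbers supplies the norm bound.
\end{proof}

The supremum of the admissible $\tau^2$ is the largest solution of $\tau^2=\sigma^2+\rho\,\mathrm{mmse}(\tau^2)$, except at the countably many $\sigma$ where that solution jumps. For bounded $B$, Bayesian AMP comes arbitrarily close to this prediction error in a number of passes that does not grow with $n$ (Bayati and Montanari, 2011). So any fixed improvement on it requires a number of passes proportional to $n$.

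\subsection{Wide designs}

Sparse normal means below the threshold $\sqrt{2L}$ cannot be estimated (Donoho and Johnstone, 1994; see also Takeuchi, 2026). We need this fact for an arbitrary list of magnitudes and with probability $e^{-c_1n}$, although the number of sizable means may be only of order $n/L$.

\begin{lemma}\label{lem:means}
Let $n$ and $p$ satisfy (\ref{wide}), and fix $q_1\in(0,1)$ and $\epsilon>0$. Let $\mu$ be a uniformly random signed permutation of a vector of length $p_0\in[p/2,p]$ with $\|\mu\|^2\le3n$ and $\|\mu\|_\infty^2\le2q_1L$. Let $z\sim\N(\mu,I)$. There is $c_1=c_1(q_1,\epsilon)>0$ such that, for large $n$, every randomized estimator satisfies
\[
\Prob\{\|\tilde\mu(z)-\mu\|^2\le\|\mu\|^2-\epsilon n\}\le e^{-c_1n}.
\]
\end{lemma}

\begin{proof}
Write $g(\mu)=2\tilde\mu'\mu-\|\tilde\mu\|^2$, so that the event is $\{g(\mu)\ge\epsilon n\}$. Put $H=\sqrt{2q_1L}$, $d=(1-\sqrt{q_1})/2$ and $t=d^2/8$.

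\emph{Independent coordinates.} Suppose first that the $\mu_j$ are independent draws from a symmetric law on $[-H,H]$ with second moment $v\le6e^{-L}$. Truncating the entries of $\tilde\mu$ to $[-H,H]$ can only increase $g$. Hence $\E e^{tg(\mu)}\le(\E F(z_1))^{p_0}$, where
\[
F(z_1)=\sup_{|b|\le H}\E[e^{t(2b\mu_1-b^2)}\mid z_1].
\]
Let $m_1$ and $m_2$ be the first two posterior moments of $\mu_1$, so that $\E m_2=v$. By symmetry $m_1=\E[\,|\mu_1|\tanh(|\mu_1|z_1)\mid z_1]$, and so $|m_1|\le|z_1|m_2$.

If $|z_1|\le(1-d)\sqrt{2L}$, then Bayes' formula, with Jensen's inequality in the denominator, gives $m_2\le ve^{z_1^2/2+v/2}\le7e^{-dL}$. Also $e^{2tH^2}\le e^{d^2L/2}$. Using $e^x\le1+x+x^2e^{|x|}/2$, we get for large $n$
\[
\E[e^{2tb\mu_1}\mid z_1]\le1+2tbm_1+2t^2b^2e^{2tH^2}m_2\le\exp(2tbm_1+tb^2/2).
\]
Maximizing over $b$ gives $F\le\exp(2tm_1^2)\le\exp(4tLm_2^2)\le1+o(1)\,m_2$.

If $|z_1|>(1-d)\sqrt{2L}$, we use $2b\mu_1-b^2\le\mu_1^2$ to get $F\le1+te^{tH^2}m_2$. This case requires $|z_1-\mu_1|>d\sqrt{2L}$, so it contributes at most $2ve^{-d^2L}$ to $\E m_2$. Combining the two cases, $\E F\le1+o(1)v$. Since $p_0v\le6n$,
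\begin{equation}\label{iid}
\Prob\{g(\mu)\ge\epsilon n/2\}\le\exp(-t\epsilon n/2+o(n)).
\end{equation}

\emph{Permutations.} Fix a small $\vartheta>0$. Form $\mu^\circ$ from $\mu$ by setting to zero the entries with $\mu_j^2\le\vartheta^2n/p$, and rounding the other magnitudes down to integer powers of $1+\vartheta$. Then $\|\mu-\mu^\circ\|^2\le4\vartheta^2n$, and $\mu^\circ$ has $O(L)$ distinct magnitudes. If $g(\mu)\ge\epsilon n$, then $\|\tilde\mu\|\le2\|\mu\|$, and so $g(\mu^\circ)\ge\epsilon n-14\vartheta n\ge\epsilon n/2$.

Consider $p_0$ independent draws from the symmetrized empirical distribution of $\mu^\circ$, whose second moment is at most $6e^{-L}$. They reproduce the count of every magnitude with probability at least $(p+1)^{-O(L)}=e^{-o(n)}$ (Cover and Thomas, 2006, Theorem 11.1.4). Given that event they have the law of $\mu^\circ$. So (\ref{iid}) holds for $g(\mu^\circ)$ when $z\sim\N(\mu^\circ,I)$. By Cauchy--Schwarz, moving the mean of $z$ from $\mu^\circ$ to $\mu$ turns a probability $\pi$ into at most $e^{2\vartheta^2n}\sqrt\pi$. The resulting bound is $\exp(2\vartheta^2n-t\epsilon n/4+o(n))$, which suffices for small $\vartheta$.
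\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
For a symmetric algorithm, the law of $\PE(\hat\beta)$ is the same for every signed permutation of $\beta$. So it is enough to treat a random signed permutation. We may decrease $\epsilon$ until $\epsilon\le1/2$ and $q_1=q(1+\eta)/(1-\epsilon)<1$, where $\eta=\epsilon/2$. Put $\tau^2=(1-\epsilon)R_q$. There is nothing to prove if $\tau<\sigma$.

At most $\|\beta\|^2/x_q^2\le\kappa^2/(q\nu)=o(n)$ coefficients exceed $x_q$ in magnitude. Condition on their positions and values, and let $\beta^0$ consist of the other $p_0\ge p/2$ coefficients. The given algorithm yields an $N$-pass algorithm for the regression with coefficients $\beta^0$ alone: generate the missing columns, add their contribution to $y$ and to each answer, and discard the extra coordinates of the estimate. Its prediction error is no larger.

Now $\sigma^2+\|\beta^0\|^2=R_q$. Let $\Gamma=(1+\eta)n/\tau^2$ and $\mu=\sqrt\Gamma\beta^0$. Then $\|\mu\|^2\le\Gamma R_q\le3n$ and $\|\mu\|_\infty^2\le\Gamma q\nu R_q=2q_1L$. We also have $(1+\eta)\tau^2\le(1-\epsilon/2)R_q$ and $\Gamma R_q\ge n$. So the event that defines $Q_{\beta^0}$ implies $\|\sqrt\Gamma\tilde\beta-\mu\|^2\le\|\mu\|^2-\epsilon n/2$. Lemma \ref{lem:means} gives $\E Q_{\beta^0}\le e^{-c_1n}$, and (\ref{use}) completes the proof.
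\end{proof}

\section{Penalty selection and the error of the gamma lasso}
\label{sec:upper}

Rule (\ref{stop}) ties the penalty to the residual scale, as the scaled lasso of Sun and Zhang (2012) does. It ends the path just before spurious variables enter in large numbers. Up to that point, each coefficient that is relieved of its bias lowers the residual variance, and this lets the path reach smaller coefficients.

Gains of this kind from unequal coefficients are known for successive decoding when the ordering or allocation of the signal is given (Fletcher, Rangan and Goyal, 2012; Joseph and Barron, 2014), and for Bayesian AMP with a known prior (Takeuchi, 2024). Definition \ref{def:limit} expresses the same cancellation principle. The gamma lasso has none of that prior information.

Throughout this section we assume (\ref{wide}) and rescale so that $\sigma=1$. Put
\[
S=\{j:\beta_j^2>\nu/\sqrt L\},\qquad m=\lceil n/L^{5/4}\rceil .
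\]
Then $|S|\le\kappa^2n/\sqrt L=o(mL)$, $mL=o(n)$, $m\to\infty$ and $\log(ep/m)=(1+o(1))L$. Write $\mathrm{soft}(x,\lambda)=\mathrm{sign}(x)(|x|-\lambda)_+$.

\subsection{A single weighted-$\ell_1$ step}

Above the stopping level, a weighted lasso behaves like soft thresholding of the true coefficients. The next lemma holds simultaneously over the weights, so these may depend on the data. Su and Cand\`es (2016) use a similar enlargement of the support in their analysis of SLOPE.

\begin{lemma}\label{lem:step}
Fix $c_0>1$ and $D>0$. With probability tending to one, the following holds for all $\lambda>0$, all $F\subset S^c$ with $|F|\le Dm$, and all weights $\omega_j\ge0$ with $\omega_j\ge1$ outside $S\cup F$. Put $b_j=\mathrm{soft}(\beta_j,\lambda\omega_j)$ for $j\in S$ and $b_j=0$ otherwise. If $\lambda^2\ge c_0\nu\,\PE(b)$, then the weighted lasso with penalties $\lambda\omega_j$ has a unique solution $\hat\beta$, and
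\begin{itemize}
\item[(i)] $\|\hat\beta-b\|=o(1)$ and $\MSE(\hat\beta)=\PE(\hat\beta)+o(1)$, uniformly in $\lambda$, $F$ and $\omega$;
\item[(ii)] at most $4\kappa^2/\lambda^2$ indices have both $\omega_j\ge1$ and $\hat\beta_j\ne0$, and at most $c_0\kappa^2m\nu/\lambda^2$ of them lie outside $S$.
\end{itemize}
\end{lemma}

\begin{proof}
We use the following bound (Davidson and Szarek, 2001). Except with probability $2e^{-x^2/2}$, an $i\times j$ standard Gaussian matrix maps every unit vector to one whose length is between $\sqrt i-\sqrt j-x$ and $\sqrt i+\sqrt j+x$.

Let $\bar X=[X~\varepsilon]$ and $\theta=(\beta',1)'$, and view $\R^p$ inside $\R^{p+1}$. There are $e^{O(mL)}$ sets $G$ with $|G|\le(D+2)m$. A union bound gives $d=O(\sqrt{m\nu})=o(1)$ such that, with probability tending to one,
\begin{equation}\label{rip}
|v'(\bar X'\bar X/n-I)w|\le d\|v\|\|w\|
\end{equation}
for every such $G$ and all $v,w$ in the span of $\theta$ and the coordinate vectors of $S\cup G$.

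Next let $e=X_{S^c}\beta_{S^c}+\varepsilon$, and let $s_e^2=1+\|\beta_{S^c}\|^2$. Condition on $X_S$ and $e$, and let $\mathcal V$ be their span. For $G\subset S^c$ with $|G|=m$ we have $X_G=e\beta_G'/s_e^2+Z_G$, where the rows of $Z_G$ are independent centered Gaussians with covariance at most $I$. When $\|e\|\le2s_e\sqrt n$, the first term has operator norm at most $2(nm\nu/\sqrt L)^{1/2}=o(\sqrt{mL})$. With probability tending to one, for all such $G$ the norm of $Z_G'$ on $\mathcal V$ is at most
\[
\sqrt{|S|+1}+\sqrt m+\sqrt{2m\log(ep/m)+2m}=(1+o(1))\sqrt{2mL}.
\]
For any $b$ supported in $S$, the residual $y-Xb$ lies in $\mathcal V$, and by (\ref{rip}) its squared length is $(1+o(1))n\PE(b)$. Thus
\begin{equation}\label{null}
\|X_G'(y-Xb)\|/n\le(1+o(1))\sqrt{m\nu\,\PE(b)} .
\end{equation}
The rest of the proof is deterministic given (\ref{rip}) and (\ref{null}). Note that the vector $b$ in the statement has $1\le\PE(b)\le\kappa^2$.

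Let $W$ consist of $S\cup F$ and at most $m$ other indices. Let $\beta^W$ solve the weighted lasso restricted to $W$, and put $z=\beta^W+X'(y-X\beta^W)/n$. The optimality conditions say that $\beta^W_j=\mathrm{soft}(z_j,\lambda\omega_j)$ for $j\in W$. Since $y-X\beta^W=\bar X(\theta-\beta^W)$, inequality (\ref{rip}) gives
\[
\|z_W-\beta_W\|\le d\|\theta-\beta^W\|\le d(\kappa+\|\beta^W-b\|).
\]
Soft thresholding is nonexpansive, and $\|\beta_{W\setminus S}\|^2\le(D+1)m\nu=o(1)$. Therefore $\|\beta^W-b\|\le\|z_W-\beta_W\|+o(1)$. It follows that
\begin{equation}\label{close}
\|\beta^W-b\|=o(1)\qquad\text{and}\qquad\|z_W\|\le2\kappa .
\end{equation}
We can also write $z=b+X'(y-Xb)/n+(X'X/n-I)(b-\beta^W)$. For every $G\subset S^c$ of size $m$, (\ref{rip})--(\ref{close}) then give
\[
\|z_G\|\le(1+o(1))\sqrt{m\nu\,\PE(b)}+o(d)<\sqrt{c_0m\nu\,\PE(b)}\le\lambda\sqrt m .
\]
So the set $A(W)=\{j\notin S:|z_j|\ge\lambda\}$ has fewer than $m$ elements. Taking $G\supset A(W)$ shows further that $|A(W)|\le c_0\kappa^2m\nu/\lambda^2$.

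Start from $W=S\cup F$ and repeatedly replace $W$ by $S\cup F\cup A(W)$. The new set contains the support of $\beta^W$ and every index that violates the unrestricted optimality conditions. The objective strictly decreases while there is a violation, so after finitely many replacements $\beta^W$ is an unrestricted solution. All solutions have the same fitted values and gradient, and hence all vanish outside $S\cup F\cup A(W)$. These columns are linearly independent by (\ref{rip}), so the solution is unique. Claim (i) follows from (\ref{close}) and (\ref{rip}). Claim (ii) follows from the bounds on $\|z_W\|$ and $|A(W)|$, because $\omega_j\ge1$ and $\hat\beta_j\neq0$ imply $|z_j|\ge\lambda$.
\end{proof}

\subsection{The whole path}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Work on the event of Lemma \ref{lem:step}, including (\ref{rip}), with $c_0=(1+c)/2$ and $D=c_0\kappa^2/(1-\delta^2)$. At each step use the weights, within $\xi$ of the nominal ones, for which $\hat\beta^t$ is an exact solution. Let $b^t$ be the corresponding vector from the lemma. Choose $\eta\to0$ so slowly that $\eta\gamma\sqrt\nu\to\infty$ and the error in part (i) of the lemma is $o(\eta)$. All $o(1)$ terms below are uniform in $t$.

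Suppose first that the algorithm returns $\hat\beta^1=0$, so that $\delta^2\lambda_1^2<c\nu\,\MSE(0)$. For the index $j$ of the largest $|\beta_j|$, Chebyshev's inequality gives $\chi_j'y/n=\beta_j+o(\sqrt\nu)$ with probability tending to one. Then $x=\|\beta\|_\infty\le\lambda_1+o(\sqrt\nu)$. Since $\MSE(0)=(1+o(1))R(x)$, we get $x^2\le q\nu R(x)$. So $\PE(0)=R(x)\le R_q$, as required.

Otherwise, we show by induction that Lemma \ref{lem:step} applies at every step taken. It applies at step 1 with unit weights, since $\lambda_1^2\ge c\nu\,\MSE(0)$ and $\PE(b^1)\le\PE(0)$. Suppose that it applies at steps $1,\ldots,t$, so in particular $\lambda_t^2\ge\nu$, and that step $t+1$ is taken. Every variable in the support of $\hat\beta^t$ had weight at least one at the step where it first entered. Summing part (ii) over the geometric grid gives
\begin{equation}\label{support}
|\mathrm{supp}\,\hat\beta^t|\le\frac{4\kappa^2}{(1-\delta^2)\lambda_t^2},\qquad|\mathrm{supp}\,\hat\beta^t\setminus S|\le Dm .
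\end{equation}
So the weights at step $t+1$ are admissible, with $F=\mathrm{supp}\,\hat\beta^t\setminus S$.

Let $B=\{j:|\hat\beta_j^t|\ge\eta\lambda_t\}$. On $B$ the new weights are at most $(\eta\gamma\sqrt\nu)^{-1}+\xi=o(1)$. Thus $|\beta_j-b_j^{t+1}|=o(\lambda_t)$ for $j\in B\cap S$. The same holds on $B\setminus S$, where $\beta_j^2\le\nu/\sqrt L$. Since $|B|=O(\lambda_t^{-2})$, and $|\beta_j-b^{t+1}_j|\le|\beta_j|$ for every $j$,
\begin{equation}\label{unbiased}
\PE(b^{t+1})\le1+\|\beta_{B^c}\|^2+o(1).
\end{equation}
By (\ref{support}), $\|\hat\beta^t_{B^c}\|=O(\eta)$, and so $\|\beta_{B^c}\|\le\|\beta-\hat\beta^t\|+o(1)$. Hence $\PE(b^{t+1})\le\MSE(\hat\beta^t)+o(1)$. Rule (\ref{stop}) did not stop the path, so $\lambda_{t+1}^2\ge c\nu\,\MSE(\hat\beta^t)\ge c_0\nu\,\PE(b^{t+1})$. This completes the induction.

We now bound (\ref{unbiased}) in a second way. Put $x=(1+\xi+2\eta)\lambda_t$. If $j\notin B$ and $|\beta_j|>x$, then $j\in S$ and
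\[
|b_j^t-\hat\beta_j^t|\ge|\beta_j|-(1+\xi+\eta)\lambda_t\ge\eta|\beta_j|/2 .
\]
The sum of $\beta_j^2$ over these $j$ is at most $4\|b^t-\hat\beta^t\|^2/\eta^2=o(1)$. With part (i) of the lemma, this yields
\[
\PE(\hat\beta^{t+1})\le R(x)+o(1),\qquad\MSE(\hat\beta^{t+1})=\PE(\hat\beta^{t+1})+o(1).
\]
The path must stop, since every step taken has $\lambda_t^2\ge\nu$. If it returns $\hat\beta^{t+1}$, then $\delta^4\lambda_t^2<c\nu\{R(x)+o(1)\}$. Because $q>c/\delta^4$, this gives $x^2\le q\nu R(x)$ for large $n$. Thus $x\le x_q$ and $\PE(\hat\beta^{t+1})\le R_q+o(1)$.

It remains to count passes. With probability tending to one, $\max_j\|\chi_j\|^2\le2n$. Each column fetched at step $t$ then lowers the objective by at least $\xi^2\lambda_t^2/4$. The minimum over any working set lies between $0$ and $\MSE(0)/2\le\kappa^2$. So the whole path fetches at most $\sum_t4\kappa^2/(\xi^2\lambda_t^2)=O(n/(\xi^2L))=o(n)$ columns, at two passes each. Each step costs one further pass, and there are $O(\log n)$ steps because $\lambda_1\le2\kappa$.
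\end{proof}

\noindent{\bf Remarks}

\rem The proof uses only a lower bound on $\gamma$, which may depend on the data. One can take $\gamma=n/\|y\|$ or $\gamma=\infty$, so the procedure does not need to know $\sigma$ or $\kappa$.

\rem At the selected penalty, in-sample error is a consistent estimate of out-of-sample error. No estimate of degrees of freedom is needed.

\section{Examples}
\label{sec:example}

\subsection{Decaying coefficients}

We first record a restriction on the lasso that holds at every penalty level. Its geometric content, the inradius of a Gaussian polytope, goes back to Gluskin (1989).

\begin{lemma}\label{lem:lasso}
Assume (\ref{wide}) and let $T$ be a nonrandom set of $o(n)$ indices. With probability tending to one, every lasso solution at every $\lambda>0$ has at most $(1+o(1))/\nu$ nonzero coefficients in $T$.
\end{lemma}

\begin{proof}
With probability tending to one as $n\to\infty$, a sample of at least $C(n/\pi)\log(2/\pi)$ independent points in $\R^n$ meets every half-space of probability at least $\pi$ (Blumer et al., 1989). Fix $q<1$. For a unit vector $v$, the half-space $\{x:x'v\ge\sqrt{2qL}\}$ has Gaussian probability $e^{-(q+o(1))L}$, and there are $p=ne^L$ columns. Hence $\|X'u\|_\infty\ge\sqrt{2qL}\,\|u\|$ for all $u$.

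For a lasso solution take $u=(y-X\hat\beta)/(n\lambda)$. Then $|\chi_j'u|\le1$ for all $j$, with equality where $\hat\beta_j\ne0$. The number of such $j$ in $T$ is at most $\|X_T'u\|^2\le(1+o(1))n\|u\|^2\le(1+o(1))/(q\nu)$. Let $q\uparrow1$.
\end{proof}

The dense simulation model of Taddy (2017) has $\beta_j=(-1)^je^{-j/k}$. Suppose that $n/(kL)\to A\in(0,\infty)$ and that $\mathrm{snr}=\|\beta\|^2/\sigma^2$ is fixed. For $j=O(k)$ we have $\beta_j^2\sim A\nu\sum_{i\ge j}\beta_i^2$. Definition \ref{def:limit} therefore gives $R_q/\sigma^2\to\min\{1+\mathrm{snr},\ A/(A-q)_+\}$, which is continuous in $q$. So the best error achievable in $o(n)$ passes is
\[
\sigma^2\min\Big\{1+\mathrm{snr},\ \frac A{(A-1)_+}\Big\},
\]
and the gamma lasso approaches it as $c$ and $\delta$ approach one.

Now apply Lemma \ref{lem:lasso} to the first $\lceil k\sqrt L\rceil$ indices. Every lasso fit, and every refit on a lasso support, has error at least $\sigma^2(1+e^{-A}\,\mathrm{snr}-o(1))$. For $A>1$, the ratio of the two errors is unbounded as $\mathrm{snr}$ grows. At $A=2$ and $\mathrm{snr}=100$, the limit is $2\sigma^2$ and the best lasso fit has error above $14\sigma^2$.

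\subsection{Equal coefficients}

Let $\beta$ have $k\sim n/L$ nonzero entries of equal magnitude. Each has $\beta_j^2\sim\nu\|\beta\|^2/2$, so $R_q=\sigma^2+\|\beta\|^2$ for $q>1/2$. No symmetric algorithm with $o(n)$ passes improves on the zero estimate.

Exhaustive search does improve on it, as is known in sharper form (Reeves, Xu and Zadik, 2019). There are at most $(2ep/k)^k=e^{(1+o(1))n}$ signed permutations $b$ of $\beta$. For each, $n\MSE(b)/\PE(b)$ is chi-squared on $n$ degrees of freedom, and so it is below $nx$ with probability at most $(ex)^{n/2}$. Since $\MSE(\beta)/\sigma^2\to1$ in probability and $e^3<21$, a union bound shows that the candidate with the smallest $\MSE$ has error at most $21\sigma^2$, with probability tending to one. This holds however large $\mathrm{snr}$ is. The search can be carried out after $n$ passes have read $X$, so the range $N=o(n)$ in Theorem \ref{thm:main} cannot be extended to $N=O(n)$.

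\section{Discussion}

For wide Gaussian designs, an inexpensive method cannot in general match exhaustive search. The benchmark it can reach is the stepwise limit of Definition \ref{def:limit}, and one weighted-$\ell_1$ step per penalty level reaches it. Further iteration, another penalty or prior knowledge of the magnitudes cannot help to first order, unless the number of passes is comparable to $n$.

The lower bounds concern access through matrix-vector products, and they do not cover every polynomial-time algorithm. We have not shown that a path of one-step estimators attains the bound of Theorem \ref{thm:amp} when $p/n$ is bounded. Nor have we analyzed the AICc rule of Taddy (2017). For correlated covariates Theorem \ref{thm:reduce} still applies, and whether the gamma lasso attains the resulting bound is open.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

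Bandeira, A., A. El Alaoui, S. Hopkins, T. Schramm, A. Wein and I. Zadik (2022). The Franz--Parisi criterion and computational trade-offs in high dimensional statistics. \emph{NeurIPS}.

Bayati, M. and A. Montanari (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inform. Theory} 57.

Blumer, A., A. Ehrenfeucht, D. Haussler and M. Warmuth (1989). Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} 36.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} 325.

Braverman, M., E. Hazan, M. Simchowitz and B. Woodworth (2020). The gradient complexity of linear regression. \emph{COLT}.

Celentano, M. and A. Montanari (2022). Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.} 50.

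Celentano, M., A. Montanari and Y. Wu (2020). The estimation error of general first order methods. \emph{COLT}.

Cover, T. and J. Thomas (2006). \emph{Elements of Information Theory}, 2nd ed. Wiley.

Davidson, K. and S. Szarek (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~1.

Donoho, D. and I. Johnstone (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. \emph{Probab. Theory Related Fields} 99.

Fan, J., L. Xue and H. Zou (2014). Strong oracle optimality of folded concave penalized estimation. \emph{Ann. Statist.} 42.

Feng, L. and C.-H. Zhang (2019). Sorted concave penalized regression. \emph{Ann. Statist.} 47.

Fletcher, A., S. Rangan and V. Goyal (2012). Ranked sparse signal support detection. \emph{IEEE Trans. Signal Process.} 60.

Gamarnik, D. and I. Zadik (2022). Sparse high-dimensional linear regression. Estimating squared error and a phase transition. \emph{Ann. Statist.} 50.

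Gluskin, E. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. \emph{Math. USSR-Sb.} 64.

Joseph, A. and A. Barron (2014). Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$. \emph{IEEE Trans. Inform. Theory} 60.

Montanari, A. and Y. Wu (2024). Statistically optimal first-order algorithms: a proof via orthogonalization. \emph{Inf. Inference} 13.

Reeves, G., J. Xu and I. Zadik (2019). The all-or-nothing phenomenon in sparse linear regression. \emph{COLT}.

Simchowitz, M., A. El Alaoui and B. Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}.

Su, W. and E. Cand\`es (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. \emph{Ann. Statist.} 44.

Sun, T. and C.-H. Zhang (2012). Scaled sparse linear regression. \emph{Biometrika} 99.

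Taddy, M. (2017). One-step estimator paths for concave regularization. \emph{J. Comput. Graph. Statist.} 26. arXiv:1308.5623.

Takeuchi, K. (2024). Generalized approximate message-passing for compressed sensing with sublinear sparsity. arXiv:2409.06320.

Takeuchi, K. (2026). Direct and converse theorems in estimating signals with sublinear sparsity. arXiv:2601.14621.

Wainwright, M. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory} 55.

Wang, Z., H. Liu and T. Zhang (2014). Optimal computational and statistical rates of convergence for sparse nonconvex learning problems. \emph{Ann. Statist.} 42.

Zou, H. and R. Li (2008). One-step sparse estimates in nonconcave penalized likelihood models. \emph{Ann. Statist.} 36.
\par}

\end{document}
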